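\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Price of Evolving Features in One-Pass Online RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
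One-pass reward modeling runs online RLHF at a constant cost per round, provided that the feature map is fixed. Li, Qian, Zhao and Zhou, who proposed the method, left open what happens when the map evolves. We study this question for deployment-time adaptation. The preferences stay fixed, prompts are i.i.d., and every map represents the reward exactly. The maps are supplied externally, they travel a total distance $P$ in $T$ rounds, and only the current one can be evaluated. The learner has as many bits of memory as $S$ prompts occupy and may re-embed $Q$ prompts per round. For a fixed dimension and number of actions, and up to logarithmic factors, we prove that the minimax regret is
\[
\sqrt T+\frac PQ+\min\Big\{\frac TS,\ \Big(\frac TS\Big)^{2/3}P^{1/3}\Big\}
\qquad\text{and}\qquad
\sqrt T+\frac PQ+\min\Big\{\frac TS,\ P\Big\},
\]
respectively, when the drift is arbitrary and when it is spread evenly over time. With $P=1$, arbitrary drift already forces regret $T^{2/3}$ on every constant-storage learner, and storage $T^{1/4}$ is necessary and sufficient to restore regret $\sqrt T$. Under gradual drift, polylogarithmic storage suffices up to $P=\sqrt T$, and the requirement jumps to $\sqrt T$ beyond that point. The lower bounds hold in dimension two, with two actions, for all randomized algorithms.
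\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning from human feedback (RLHF) aligns a language model with a reward model fitted to pairwise comparisons. In online RLHF the comparisons keep arriving, and refitting to the whole history becomes steadily more expensive. \citet{li2025} removed this cost for rewards that are linear in a $d$-dimensional feature map. Their one-pass method keeps one vector and one matrix and discards each comparison after use. It attains regret $\Ot(d\sqrt{\kappa T})$ during deployment, where $\kappa$ measures the non-linearity of the preference model.

That vector and matrix are written in the coordinates of the feature map, and the first open direction named by \citet{li2025} is to let the map evolve. This happens whenever the reward head sits on a backbone that someone else updates and that cannot be duplicated, such as a hosted encoder or the shared model of a small device. A learner that keeps its raw data can embed the data again, at a cost linear in $t$. A one-pass learner has nothing left to embed. We therefore ask:
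\begin{center}
\emph{How much must an online RLHF learner store and recompute when its features evolve?}
\end{center}

\begin{table}[t]
\centering\small
\caption{Regret for fixed dimension, number of actions and reward scale. Here $P$ is the total feature drift, $S$ is the storage in units of one prompt, and $Q$ is the number of replays (re-embeddings) per round. Our upper bounds need $S$ and $Q$ to be at least polylogarithmic in $T$.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
\textbf{Features}&\textbf{Learner}&\textbf{Regret}&\textbf{Reference}\\\midrule
Fixed&one pass&$\Ot(\sqrt T)$&\citet{li2025}\\\midrule
Gradual drift&no replay&$\Omega(T^{2/3}P^{1/3})$&Theorem~\ref{thm:limits}\\
Gradual drift&$(S,Q)$&$\Tt\big(\sqrt T+P/Q+\min\{T/S,\,P\}\big)$&Theorems~\ref{thm:lower}, \ref{thm:arb}, \ref{thm:grad}\\
Arbitrary drift&$(S,Q)$&$\Tt\big(\sqrt T+P/Q+\min\{T/S,\,(T/S)^{2/3}P^{1/3}\}\big)$&Theorems~\ref{thm:lower}, \ref{thm:arb}\\
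Fitted to past prompts&any storage&$\Omega(T^{2/3}P^{1/3})$&Theorem~\ref{thm:limits}\\\bottomrule
\end{tabular}
\end{table}

We answer the question with matching bounds, which Table~\ref{tab:results} collects. The reward itself never changes in our model, so the whole loss comes from the change of representation. The contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We prove that constant storage, constant replay and $\sqrt T$ regret cannot all be kept under evolving features. The bounds count bits, so they also apply to compressed buffers, sketches and learned generators of past prompts.
\item For arbitrary drift, we give an algorithm that matches the lower bound without knowing $P$. It uses unlabeled stored prompts to translate the current features into fixed coordinates, and it reads every label only once.
\item For gradual drift, we show that polylogarithmic storage and replay give regret $\Ot(\sqrt T+P)$. The stored prompts may have to be replaced polynomially many times. We arrange the replacements so that every estimate passes through only logarithmically many of them.
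\end{itemize}

\textbf{Organization.} Sections~\ref{sec:related} and~\ref{sec:setup} cover earlier work and the model. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:framework} sets up the algorithmic framework, which Section~\ref{sec:apps} applies to the two kinds of drift. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

Four lines of work are close to ours. We know of no earlier trade-off among regret, storage and replay for a fixed reward under evolving features.

\paragraph{One-pass bandits and RLHF.} Online Newton updates \citep{hazan2007} have been used in place of maximum likelihood for generalized linear bandits \citep{jun2017,faury2022,zhang2025} and for RLHF \citep{li2025}. All of these works assume one parameter in one coordinate system. \citet{dong2026} study embeddings trained jointly with a reward head, but their concern is approximation error rather than storage.

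\paragraph{Non-stationary bandits.} When the rewards vary by a total of $P$, the optimal regret is of order $T^{2/3}P^{1/3}$ \citep{besbes2014}, and it can be reached without knowing $P$ \citep{wei2021}. Like \citet{besbes2014}, we cut time into episodes with independent hidden signs. Their lower bound does not transfer to our learners, who can read a change of coordinates off a stored prompt without any label. Our upper bounds are polynomially smaller for this reason.

\paragraph{Evolving representations.} \citet{hou2017} learn a map from new features to old ones during a period in which both are available. \citet{iscen2020} adapt stored features to an updated network, and \citet{moschella2023} compare latent spaces through a fixed set of anchor inputs. The idea of translating through anchors comes from this literature. We determine how many anchors are needed and how to maintain them.

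\paragraph{Memory lower bounds.} \citet{sharan2019} and \citet{dagan2019} prove memory lower bounds that are quadratic in the dimension for linear prediction. \citet{chen2022} show that continual learning needs memory linear in the number of tasks. Our bounds concern a single task in dimension two, and they grow with the horizon.

\section{Problem Setup}\label{sec:setup}

Prompts are strings in $\X=\{0,1\}^w$ with $w\ge\log_2T$, and $\A$ is a set of $A\ge2$ actions. In round $t$, a prompt $x_t$ is drawn independently from an unknown distribution $\rho$. The learner chooses $a_t,a_t'\in\A$, possibly equal. It then receives a Bradley--Terry label $y_t\in\{0,1\}$ with mean $\sigma(r(x_t,a_t)-r(x_t,a_t'))$, where $\sigma(u)=1/(1+e^{-u})$. Following \citet{li2025}, the regret is
\[
\Reg_T=\sum_{t=1}^T\Big(\max_a r(x_t,a)-\tfrac12\big(r(x_t,a_t)+r(x_t,a_t')\big)\Big).
\]

\begin{assumption}\label{asm:linear}
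The maps $\phi_1,\dots,\phi_T:\X\times\A\to\R^d$ are fixed before the interaction, and $\|\phi_t(x,a)\|_2\le1$. For each $t$ there is an unknown $\theta_t$ with $\|\theta_t\|_2\le1$ such that $r(x,a)=\phi_t(x,a)^\top\theta_t$ for all $x,a$.
\end{assumption}

\begin{definition}[Drift]
Let $\delta_t=\max_{x,a}\|\phi_t(x,a)-\phi_{t-1}(x,a)\|_2$ and $0<P\le T$. The maps have \emph{arbitrary drift} $P$ if $\sum_{t\ge2}\delta_t\le P$. They have \emph{gradual drift} $P$ if $\delta_t\le P/T$ for every $t$.
\end{definition}

\begin{definition}[$(S,Q)$-learner]
In round $t$ the learner is shown $x_t$ and $\phi_t(x_t,\cdot)$. During the round it may make up to $Q$ adaptive \emph{replays}. A replay names any string $x\in\X$ and returns $\phi_t(x,\cdot)$. The learner carries at most $Sw$ bits from one round to the next. It knows $t$ and $T$, may randomize, and has unlimited computation within a round.
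\end{definition}

\begin{remark}
A frozen copy of $\phi_1$ would remove the difficulty. The model allows such a copy but charges for it, and our hard maps are too large to fit in memory. The norm bounds make $\kappa$ a constant. The deployment algorithm of \citet{li2025} has $Q=0$ and stores $O(d^2)$ numbers, while refitting to all re-embedded data has $S$ and $Q$ of order $T$.
\end{remark}

We write $\B$ for the Euclidean unit ball and $\hull(V)$ for the convex hull of $V\cup(-V)\cup\{0\}$. We let $\phi_t(x)=\{\phi_t(x,a):a\in\A\}$, and $\phi_t(Y)$ is the union of these sets over a list $Y$ of prompts. The letters $c,C$ denote positive absolute constants, and $T$ is at least a sufficiently large absolute constant.

\section{Lower Bounds}\label{sec:lower}

Define the two rates
\[
\mathcal R_{\rm arb}=\sqrt T+\frac PQ+\min\Big\{\frac TS,\Big(\frac TS\Big)^{2/3}P^{1/3}\Big\},
\qquad
\mathcal R_{\rm grad}=\sqrt T+\frac PQ+\min\Big\{\frac TS,P\Big\}.
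\]

\begin{theorem}\label{thm:lower}
Let $d,A\ge2$, $S,Q\ge1$ and $w\ge20\log_2(T(Q+1))$. For every $(S,Q)$-learner there is an instance with arbitrary drift $P$ on which $\E\Reg_T\ge c\,\mathcal R_{\rm arb}$, and an instance with gradual drift $P$ on which $\E\Reg_T\ge c\,\mathcal R_{\rm grad}$.
\end{theorem}

In the hard instances, each update moves the reward of a small random set of prompts to a second coordinate, with a hidden sign. Any prompt of that set which is embedded both before and after the update reveals the sign. If the set has mass below $1/S$, the learner is unlikely to remember such a prompt and must learn the sign from labels.

The next result identifies two situations in which storage does not help at all.

\begin{theorem}\label{thm:limits}
Let $d,A\ge2$ and $w\ge20\log_2(T(Q+1))$, and let $S$ be unrestricted. In each of the following cases, every learner has $\E\Reg_T\ge c\,T^{2/3}P^{1/3}$ on some instance.
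\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $Q=0$, and the maps have gradual drift $P$.
\item The maps have arbitrary drift $P$, and $\phi_t$ is allowed to depend on $x_1,\dots,x_{t-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (i) covers every restarted, discounted or retuned version of the algorithm of \citet{li2025}. Case (ii) shows that the upper bounds below need some independence between the maps and the stored prompts.
\end{remark}

\section{Our Framework}\label{sec:framework}

Both of our algorithms translate the current features into fixed coordinates and pass the result to a one-pass learner. This section describes the two steps.

\subsection{Virtual features}

Suppose that replays in round $t$ show $\|\phi_t(x,a)-\sum_i\lambda_i\phi_t(x_i,a_i)\|_2\le e$. Multiplying by $\theta_t$ gives
\begin{equation}\label{eq:relation}
\Big|r(x,a)-\sum\nolimits_i\lambda_i\,r(x_i,a_i)\Big|\le e .
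\end{equation}
This inequality involves only the reward, so it stays true after the map has changed. We use such relations to build \emph{virtual features} $\psi$, for which $\psi^\top\vartheta$ approximates the reward within a known tolerance. The unknown vector $\vartheta$ does not depend on time.

\subsection{One-pass reward modeling with known tolerances}

Algorithm~\ref{alg:base} combines inverse gap weighting \citep{abe1999,foster2020} with a weighted online Newton step. Let $\bar\sigma$ equal $\sigma$ on $[-2,2]$ and continue linearly with slope $\sigma'(2)$ outside this interval. Its slope lies in $[\mu,1/4]$, where $\mu=1/16$.

\begin{algorithm}[ht]
\caption{One-pass learner with dimension $D$ and minimum tolerance $\alpha$}\label{alg:base}
\begin{algorithmic}[1]
\STATE Set $v=0\in\R^D$ and $H=I$.
\FOR{each input $(\psi(b))_{b\in\A}$ with tolerance $\epsilon\ge\alpha$}
\STATE Let $a\in\argmax_b\psi(b)^\top v$ and $g(b)=(\psi(a)-\psi(b))^\top v$.
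\STATE Let $\pi(b)=1/(2A+g(b)/\epsilon)$ for $b\ne a$, and give the remaining mass to $a$.
\STATE Draw $a'\sim\pi$, play $(a,a')$ and observe $y$. Put $z=\psi(a)-\psi(a')$ and $\omega=\alpha/\epsilon$.
\STATE Replace $H$ by $H+\mu\omega zz^\top$.
\STATE Replace $v$ by the $\|\cdot\|_H$-projection of $v-\omega(\bar\sigma(z^\top v)-y)H^{-1}z$ onto $[-1,1]^D$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}

\begin{lemma}\label{lem:base}
Run Algorithm~\ref{alg:base} on a fixed sequence of at most $T$ prompts and inputs. Suppose that $\|\psi_t(b)\|_1\le G$, where $G\ge1$, and that some $\vartheta\in[-1,1]^D$ satisfies $|\psi_t(b)^\top\vartheta-r(x_t,b)|\le\epsilon_t$ for all $t,b$. Then the expected regret on these rounds is at most
\[
CA\sum\nolimits_t\epsilon_t+CG^2D\log(GT)/\alpha .
\]
\end{lemma}

Our virtual features never depend on actions or labels. We may therefore apply Lemma~\ref{lem:base} after conditioning on all prompts and on the randomness used in the translation.

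\section{Applications in Two Drift Scenarios}\label{sec:apps}

It remains to construct virtual features with a small total tolerance. A stored prompt used for this purpose is called an \emph{anchor}.

\subsection{Online RLHF with arbitrary drift}\label{sec:arb}

Say that a list $Y$ \emph{covers} $x$ in round $t$ if $\phi_t(x)\subseteq d\cdot\hull(\phi_t(Y))$. Let $\ell=\lceil2\log_2T\rceil$, and let $\Gamma_0$ be a large enough constant power of $dA\ell$. Let $m$ be the largest power of two not exceeding $\min\{\sqrt T,S/\Gamma_0\}$, and set
\[
q=\min\{m,\lfloor Q/2\rfloor\},\qquad u=\frac{2(d+2)\ln T}{m},\qquad n_0=\lceil6uT\rceil,\qquad n=\min\{T,\ell n_0\}.
\]

\textbf{Sweeping.} The first $m$ prompts are the anchors. In every later round, replay the next $q$ anchors in cyclic order and overwrite their stored features.

\textbf{Calibration.} The anchors cannot all be embedded in one round, so we tie them to a short parameter in at most $\ell$ stages, starting in round $2m+1$. A stage puts the uncalibrated anchors in uniformly random order. The first $2d$, or all of them if fewer remain, form its \emph{core}. The reward of each core prompt--action pair becomes a new coordinate of $\vartheta$, and the corresponding unit vector is the virtual feature of that pair. The other anchors are examined one per round, each replayed together with the core. If the core covers the anchor, then \eqref{eq:relation} with $e=0$ gives it exact virtual features of $\ell_1$-norm at most $d$. Otherwise it waits for the next stage. The learner plays arbitrarily until all anchors are calibrated.

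\textbf{Translation.} For each action $a$ and each $i\in\{1,2,4,\dots,m\}$, take the stored features of the $i$ most recently swept anchors. Find their combination with $\|\lambda\|_1\le d$ that is closest to $\phi_t(x_t,a)$. By Carath\'eodory's theorem it can be written with at most $d+1$ terms. Replay those terms and measure the true residual in \eqref{eq:relation}. For each action, keep the combination with the smallest true residual, allowing also $\lambda=0$, and let $\psi_t(a)$ be the same combination of virtual features. Let $e_t\le1$ be the largest residual kept. The tolerance $\epsilon_t$ is the least power of two that is at least $e_t+T^{-1/2}$.

\textbf{Routing.} The tolerance takes at most $\ell$ values. For each value, the first $n_0$ rounds with that value go to the fallback below. All other rounds go to a \emph{main} copy of Algorithm~\ref{alg:base}, with $D=2dA\ell$ and with $\alpha$ the least power of two that is at least $T^{-1/2}$.

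\textbf{Fallback.} The fallback receives at most $n$ rounds and works in phases. Phase $k$ has $\Delta_k=\sqrt{k/n}$. It starts with an empty dictionary of prompt--action pairs and a new copy of Algorithm~\ref{alg:base} with $\epsilon=\alpha=2\Delta_k$. In each of its rounds, replay the dictionary. For each $a$ in turn, append $(x_t,a)$ if $\phi_t(x_t,a)$ is farther than $\Delta_k$ from $2d$ times the hull of the dictionary's current features. Every action now has a combination $\lambda$ with $\|\lambda\|_1\le2d$ and residual at most $\Delta_k$. Use $\lambda$ itself as its virtual feature; the parameter is the vector of rewards of the dictionary entries. The phase ends after a round in which the dictionary exceeds $D_0=d\log_2(4d\sqrt T)$ entries, so dimension $\lfloor D_0\rfloor+A$ suffices.

\begin{theorem}\label{thm:arb}
Let $\Gamma_1=(dA\log T)^C$ and $S,Q\ge\Gamma_1$. There is an $(S,Q)$-learner, which does not know $P$, with $\E\Reg_T\le\Gamma_1\mathcal R_{\rm arb}$ on every instance with arbitrary drift $P$.
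\end{theorem}

\begin{remark}\label{rem:amortized}
The term $P/Q$ is the cost of limiting replays in \emph{every} round. If only their expected number is limited, then $O(d\log T+A)$ replays per round remove this term; see the end of Appendix~\ref{app:arb}.
\end{remark}

\subsection{Online RLHF with gradual drift}\label{sec:grad}

A small fixed set of anchors misses rare kinds of prompts, so the anchors must change. If each new anchor were calibrated against its predecessors, errors could accumulate at every replacement. We instead maintain nested convex bodies in feature space, inside which vectors can be translated. A prompt becomes an anchor of level $j$ at the moment it leaves the body of level $j-1$, and it keeps the translation it had just before leaving. Thus it inherits errors only from lower levels. Because the drift is gradual, only prompts near the boundary or beyond it need to be watched.

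\textbf{Parameters.} Let $\nu=\max\{P/T,T^{-1/2}\}$. Choose either
\[
\text{(a)}\quad k=1,\ \gamma=1,\qquad\text{or}\qquad\text{(b)}\quad k=\big\lceil\sqrt{\log_2T\cdot\log_2(2d)}\,\big\rceil,\ \gamma=d .
\]
Put $\bar J=\lceil(\log_2T)/k\rceil$, $\eta=1/(12\bar J)$ and $\Lambda=\gamma e^{7\eta}$, so that $\Lambda^{\bar J}\le2\gamma^{\bar J}$. We run one \emph{ladder} for each height $J\in\{0,\dots,\bar J\}$.

\textbf{One ladder.} Let $\tau=2^{kJ}$ and $\Delta=\nu\tau/\eta$. Level $j\in\{1,\dots,J\}$ \emph{owns} the rounds that are odd multiples of $2^{k(J-j)}$. Different levels own different rounds, and any $\tau$ consecutive rounds contain exactly $2^{kj-1}$ rounds of level $j$. Let $K^0_t=\Delta\B$. For $t>j\tau$, level $j$ has a list $Y^j_t$ of anchors, and
\[
M^j_t=\hull\big(K^{j-1}_t\cup\phi_t(Y^j_t)\big),\qquad K^j_t=\Lambda M^j_t .
\]
For $j\ge0$ and $t>j\tau$, define the prompts that are outside, or nearly outside, this body:
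\[
O^j_t=\{x:\phi_t(x)\not\subseteq K^j_t\}\ \subseteq\ V^j_t=\{x:\phi_t(x)\not\subseteq e^{-3\eta}K^j_t\}.
\]
All stored prompts are replayed in every round. The levels are then updated from the bottom up, by three rules.
\begin{enumerate}[label=(\textit{\roman*}),leftmargin=*,itemsep=0pt]
\item \textbf{Watch.} If level $j$ owns round $s>(j-1)\tau$ and $x_s\in V^{j-1}_s$, it watches $x_s$ throughout rounds $s+1,\dots,s+\tau$.
\item \textbf{Promote.} In round $t>j\tau$, a watched prompt in $O^{j-1}_t$ becomes an anchor if $t=j\tau+1$ or if it was not in $O^{j-1}_{t-1}$. In the first case, its virtual features are its current features. In the second, they are its level-$(j-1)$ translations from round $t-1$, which the learner has kept.
\item \textbf{Drop.} An anchor is removed in the first round $t$ in which it is not in $O^{j-1}_t$.
\end{enumerate}

\textbf{Translation.} Level $0$ translates every vector of $K^0_t$ to $0$. A vector of $K^j_t$ is $\Lambda$ times a signed convex combination of a vector of $K^{j-1}_t$ and current anchor features. Level $j$ translates it to the same combination of the lower translation and the anchors' virtual features.

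The ladder \emph{offers} the raw features of $x_t$ if $t\le J\tau$. Afterwards it offers their level-$J$ translations, provided that $x_t\notin O^J_t$. The ladder of height $\bar J$ always makes an offer, since its $\tau$ is at least $T$. We pass the offer of the lowest such ladder to Algorithm~\ref{alg:base}, with $D=d$ and with $\alpha$ the least power of two that is at least $T^{-1/2}$. The tolerance is the least power of two that is at least $3\gamma^{\bar J}\Delta$. If the lists ever exceed the storage budget, the learner discards them and plays arbitrarily.

\begin{theorem}\label{thm:grad}
Let $\Gamma_2=(dA)^C\min\big\{(\log T)^{Cd},\,e^{C\sqrt{\log T\log(2d)}}\big\}$. Given $P$, there is a $(\Gamma_2,\Gamma_2)$-learner with $\E\Reg_T\le\Gamma_2(\sqrt T+P)$ on every instance with gradual drift $P$.
\end{theorem}

Under gradual drift, use Theorem~\ref{thm:grad} when $P\le T/S$ and Theorem~\ref{thm:arb} otherwise. Together with Theorem~\ref{thm:lower}, this gives the following characterization.

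\begin{corollary}
Fix $d,A\ge2$. Let $S,Q\ge\max\{\Gamma_1,\Gamma_2\}$ and $w\ge20\log_2(T(Q+1))$. The minimax expected regret of $(S,Q)$-learners is $\Tt(\mathcal R_{\rm arb})$ under arbitrary drift and $\Tt(\mathcal R_{\rm grad})$ under gradual drift. In particular, let $P=T^\beta$ with $\beta\in[0,1]$ fixed. Regret $\Ot(\sqrt T)$ is attainable if and only if $Q=\widetilde\Omega(T^{\beta-1/2})$ and $S=\widetilde\Omega(T^{s})$, where
\[
s=\begin{cases}
\min\{1/4+\beta/2,\ 1/2\}&\text{under arbitrary drift},\\
0&\text{under gradual drift with }\beta\le1/2,\\
1/2&\text{under gradual drift with }\beta>1/2.
\end{cases}
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have determined how far the one-pass deployment guarantee extends to externally evolving features. With polylogarithmic storage and replay, it survives a drift of $T^{-1/2}$ per round and no polynomially faster drift. If the map may jump, a total drift of one already requires storage $T^{1/4}$.

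Several questions remain. Our bounds match in $T$, $P$, $S$ and $Q$, but not in $d$ or $A$. We do not know whether Theorem~\ref{thm:grad} holds with an overhead polynomial in both $d$ and $\log T$, or without knowledge of $P$. Our upper bounds also assume exact realizability and maps fixed in advance. Theorem~\ref{thm:limits}(ii) shows that the second assumption cannot simply be dropped, but it leaves open a backbone that trains on the learner's comparisons and never sees its anchors.

\appendix

\section{Useful Lemmas}\label{app:useful}

This section builds the hard instances. We take $d=2$ and $\A=\{0,1\}$, where action $0$ has zero features and zero reward. Larger $d$ and $A$ follow by adding zero coordinates and copies of action $0$. The instances are random, and averaging yields a fixed instance with at least the same expected regret. Throughout, $w\ge20\log_2(T(Q+1))$.

\paragraph{Prompts.} Split a string into an index of $\lfloor w/2\rfloor$ bits and a key of $\lceil w/2\rceil$ bits. Give each index an independent uniform key. Call the resulting strings \emph{valid}, and let $\rho$ be uniform on them. Each valid string has i.i.d.\ \emph{attributes}, specified below, which determine its features and reward. Invalid strings have zero features and zero reward. The regret of a round will never exceed $1$.

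In the \emph{ideal process}, $x_1,\dots,x_T$ are independent and uniform on $\X$, and each round has its own independent attributes. A replay of $x$ uses the attributes of the earliest round so far whose prompt is $x$. It returns zero if there is no such round.

\begin{lemma}\label{lem:ideal}
The expected regrets in the real and ideal processes differ by at most $1$.
\end{lemma}
\begin{proof}
Run the ideal process. Give each index that occurs the key and attributes of its first occurrence, and draw those of the other indices afresh. With the same sequence of indices, this produces an instance and a stream with the real distribution. The two runs agree unless two rounds share an index, an ideal replay names a future prompt, or an ideal replay guesses the key of an index that never occurs. With $M=2^{\lfloor w/2\rfloor}\ge(T(Q+1))^9$, these events have total probability at most $T^2/M+T^2Q2^{-w}+TQ/M\le1/T$.
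\end{proof}

\paragraph{Episodes.} Fix an integer $L\ge1$, a ramp length $R\in\{0,L\}$, $p\in(0,1]$ and $\Delta\in(0,1/2]$. An episode consists of $R$ rising rounds, $L$ \emph{plateau} rounds and $R$ falling rounds. The last episode may be cut short. Let $\lambda_t$ be $i/R$ in the $i$-th rising round, $1$ on the plateau, and $1-i/R$ in the $i$-th falling round.

Episode $k$ has an independent uniform sign $\xi_k$. The attributes of a valid string are a uniform sign $s(x)$ and independent \emph{marks} $b_k(x)\sim\mathrm{Ber}(p)$, one for each episode. In episode $k$, set
\begin{equation}\label{eq:hard}
\phi_t(x,1)=2\Delta s(x)\big(1-\lambda_tb_k(x),\ \lambda_tb_k(x)\xi_k\big),\qquad
\theta_t=\tfrac12(1,\xi_k),\qquad r(x,1)=\Delta s(x).
\end{equation}
Assumption~\ref{asm:linear} holds. If $R=0$, the map changes only between episodes, by at most $4\Delta$, so the total drift is at most $4\Delta T/L$. If $R=L$, then $\delta_t\le4\Delta/L$ for all $t$.

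Fix an episode $k$ of the ideal process, and call the rounds before it \emph{old}. Its \emph{masked run} is the run up to the end of the plateau in which $b_k$ is replaced by $0$ for all rounds that precede the plateau. Let $X$ be the number of old rounds whose features are returned by replays during episode $k$ of the masked run. The next proof uses a union bound over memory contents, as is standard for time--space trade-offs with advice \citep[see, e.g.,][]{chung2020}.

\begin{lemma}\label{lem:recall}
If $S\ge1$, then conditionally on all attributes and signs, $\E X\le\min\{Q(R+L),\,3S\}$.
\end{lemma}
\begin{proof}
The first bound counts the replays. For the second, fix a string of $Sw$ bits and start the masked episode with that string as the memory. Keep the old prompts and the later randomness unchanged. The old prompts are uniform and independent of this start.

After each replay, reveal which old prompts equal the string named. Every old prompt not yet revealed is then uniform on the strings not yet named. Hence each replay finds a new old prompt with conditional probability at most $T/(2^w-TQ)\le2T2^{-w}$. The probability that this happens at least $2S+1$ times is at most
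\[
(2T^2Q\,2^{-w})^{2S+1}\le2^{-(2S+1)w/2}.
\]
The true memory is one of $2^{Sw}$ strings, so $\Pr[X>2S]\le2^{-w/2}\le1/T$. Since $X\le T$, we obtain $\E X\le2S+1\le3S$.
\end{proof}

\begin{lemma}\label{lem:plateau}
Suppose that $pL\Delta^2\le1/4$. Suppose also that either the masked and ideal runs always coincide, or $S\ge1$ and
\begin{equation}\label{eq:rare}
p\big(R+\min\{Q(R+L),3S\}\big)\le1/8 .
\end{equation}
Then every plateau round of the ideal process has expected regret at least $p\Delta/4$.
\end{lemma}
\begin{proof}
Fix a plateau round $t$ of episode $k$, and condition on its being marked. This event has probability $p$.

Consider the masked run, and let $Z$ be the entire view up to and including the choice of actions in round $t$. A marked plateau prompt shows only the sign $\xi_ks(x)$, which is uniform and independent of $\xi_k$. Its reward is $\Delta\xi_k$ times that sign. The law of $Z$ therefore depends on $\xi_k$ only through the labels of earlier marked plateau rounds. There are at most $pL$ of these in expectation, and each contributes at most $\Delta^2/2$ to the KL divergence by Lemma~\ref{lem:standard}(i). By the chain rule and Pinsker's inequality, the laws of $Z$ under $\xi_k=\pm1$ are within total variation $1/4$.

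For some $f(Z)\in[0,1]$, the regret of round $t$ is $\Delta f(Z)$ if $\xi_k=1$ and $\Delta(1-f(Z))$ otherwise. Its expectation in the masked run is thus at least $\frac\Delta2(1-\frac14)=3\Delta/8$.

The ideal run differs from the masked run only if a rising round is marked or one of the $X$ old rounds is marked. These marks are independent of the masked run. By Lemma~\ref{lem:recall} and \eqref{eq:rare}, the runs differ with conditional probability at most $p(R+\E X)\le1/8$. The conditional regret in the ideal run is therefore at least $3\Delta/8-\Delta/8=\Delta/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We apply Lemma~\ref{lem:plateau} four times. The regrets below refer to the ideal process.

\emph{The term $\sqrt T$.} Take $R=0$, $L=T$, $p=1$ and $\Delta=1/(2\sqrt T)$. There is no drift. No round precedes the plateau, so the masked and ideal runs coincide. The regret is at least $\sqrt T/8$, whatever $S$ and $Q$ are.

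\emph{The term $P/Q$.} Take $R=0$, $L=1$, $p=1/(8Q)$ and $\Delta=P/(4T)$. Both conditions of the lemma hold, and $\delta_t\le P/T$. The regret is at least $P/(128Q)$.

\emph{Storage under arbitrary drift.} Let $n=T/S$, and take
\[
R=0,\qquad p=\frac1{24S},\qquad \Delta=\tfrac12\min\{1,(P/n)^{1/3}\},\qquad L=\lceil4\Delta T/P\rceil .
\]
The drift is at most $P$, and \eqref{eq:rare} holds. Moreover,
$pL\Delta^2\le p\Delta^2+n\Delta^3/(6P)\le\frac1{96}+\frac1{48}$. The regret is at least $Tp\Delta/4=\frac1{192}\min\{n,n^{2/3}P^{1/3}\}$.

\emph{Storage under gradual drift.} We may assume $S\le\sqrt T$, since otherwise $T/S\le\sqrt T$. Take $R=L=S$, $p=1/(32S)$ and $\Delta=\min\{1/2,SP/(4T)\}$. Both conditions hold, and $\delta_t\le P/T$. At least $T/4$ rounds are plateau rounds, so the regret is at least $Tp\Delta/16\ge c\min\{T/S,P\}$.

For each kind of drift, take the largest of the three applicable bounds. Lemma~\ref{lem:ideal} loses at most $1$, which is absorbed because that bound is at least $\sqrt T/8$.
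\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}

\begin{proof}
The bound $\sqrt T/8$ above holds for all $S$ and $Q$. It again absorbs the loss in Lemma~\ref{lem:ideal}, so we work in the ideal process.

(i) Let $R=L=\lceil(T/P)^{2/3}\rceil$ and $\Delta=1/(4\sqrt L)$. Since $T^{2/3}P^{1/3}\le\sqrt2\,T/\sqrt L$, the bound $\sqrt T/8$ suffices if $3L>T$. Otherwise at least $T/6$ rounds are plateau rounds. Let the attribute of a string be a uniform angle $\beta(x)$. In episode $k$, put $\chi_t=\frac\pi2(1-\lambda_t\xi_k)$ and
\[
\phi_t(x,1)=\Delta\big(\cos(\beta(x)+\chi_t),\ \sin(\beta(x)+\chi_t)\big),\qquad\theta_t=(\cos\chi_t,\sin\chi_t).
\]
Then $r(x,1)=\Delta\cos\beta(x)$ for all $t$, and $\delta_t\le\pi\Delta/(2L)\le P/T$.

Without replays, the observed features are i.i.d.\ uniform on a circle and independent of the signs. Before a plateau round, $\xi_k$ has affected only the distributions of at most $2L$ labels. Their total KL divergence is at most $L\Delta^2=1/16$. On the plateau, the reward is $\xi_k$ times the first feature coordinate. Condition on the current features and argue as in Lemma~\ref{lem:plateau}. The expected regret of the round is at least $3/8$ times the absolute value of that coordinate, which has mean $2\Delta/\pi$. Summing over the plateau rounds gives $cT/\sqrt L\ge c'T^{2/3}P^{1/3}$.

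(ii) Use \eqref{eq:hard} with $R=0$, but let $b_k(x)=1$ exactly when $x$ did not arrive before episode $k$. The ideal run is now the masked run with $p=1$. Take $\Delta=\frac14(P/T)^{1/3}$ and $L=\lceil4\Delta T/P\rceil$. The drift is at most $P$ and $L\Delta^2\le1/8$. The proof of Lemma~\ref{lem:plateau} gives regret at least $T\Delta/4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:base}}

\paragraph{Precision.} In the upper bounds we may assume $d,A\le T$, since the regret never exceeds $2T$. All the quantities in our algorithms are then bounded by a fixed power of $T$. We round stored features, virtual features and the iterate $v$ toward zero, to multiples of $2^{-C\lceil\log_2T\rceil}$ for a large integer $C$. This has three effects:
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item a stored feature vector moves by at most $1/T$;
\item a virtual feature passed to Algorithm~\ref{alg:base} moves by at most $1/T$ in $\ell_1$-norm, including inherited rounding errors;
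\item each rounding of $v$ changes $\|v-\vartheta\|_H^2$ by at most $1/T$.
\end{enumerate}
Our weights $\omega$ are powers of two, so $H$ is stored exactly. Every stored number takes $O(\log T)=O(w)$ bits.

\begin{proof}
Fix a round and omit $x_t$ from the notation. Let $a^*$ be an optimal action, and let $h(b)=g(b)-(r(a)-r(b))$. Then
\[
r(a^*)-r(b)=g(b)-h(b)+\big(h(a^*)-g(a^*)\big).
\]
Put $W=\sum_b\pi(b)h(b)^2$. We have $\sum_b\pi(b)g(b)\le A\epsilon$ and $\sum_b\pi(b)|h(b)|\le\epsilon+W/(4\epsilon)$. The last bracket vanishes if $a^*=a$. Otherwise,
\[
h(a^*)\le\frac{\pi(a^*)h(a^*)^2}{4\epsilon}+\frac{\epsilon}{\pi(a^*)}\le\frac W{4\epsilon}+2A\epsilon+g(a^*).
\]
The expected regret of $a'$ is therefore at most $4A\epsilon+W/(2\epsilon)$. Since $\pi(a)\ge1/2$, the regret of $a$ is at most twice this. The round costs at most $6A\epsilon+W/\epsilon$ in expectation.

Now write $h=h(a')$ and $\zeta=\bar\sigma(z^\top v)-y$, so that $|\zeta|\le G$. We have $z^\top(v-\vartheta)=h+e$ for some $|e|\le2\epsilon$. Let $\Phi=\|v-\vartheta\|_H^2$, and let $\Phi_+$ and $H_+$ be the values after the update. Projection does not increase the distance to $\vartheta$, so (P3) gives
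\[
\Phi_+\le\Phi+\mu\omega(h+e)^2-2\omega\zeta(h+e)+G^2\omega\|z\|^2_{H_+^{-1}}+1/T .
\]
Reward differences lie in $[-2,2]$. Given the past and $a'$, we thus have $\E\zeta=sh$ for some $s\in[\mu,1/4]$. Also,
\[
\mu(h+e)^2-2sh(h+e)\le s(e^2-h^2)\le\epsilon^2-\mu h^2 .
\]
Finally, $\mu\omega\|z\|^2_{H_+^{-1}}\le\ln\det H_+-\ln\det H$, and these increments sum to at most $D\ln(1+G^2T)$. The initial potential is at most $D$. Summing over the rounds and dividing by $\mu\alpha$ gives
\[
\E\sum\nolimits_tW_t/\epsilon_t\le16\sum\nolimits_t\epsilon_t+CG^2D\log(GT)/\alpha .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:arb}}\label{app:arb}

\begin{proof}
If $\sqrt T<4d$, the trivial bound $2T$ suffices. Otherwise $S\ge\Gamma_1$ ensures $m\ge2d$. The learner stores $m$ records and a bounded number of other objects, each of $(dA\ell)^{O(1)}$ words of $w$ bits. It makes at most $q+(dA\ell)^{O(1)}$ replays per round. For suitable exponents in $\Gamma_0$ and $\Gamma_1$, it is an $(S,Q)$-learner.

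By Lemma~\ref{lem:spanner}(i), every list of prompts is covered by at most $d$ of its members. Hence at most $d$ members fail to be covered by the others. For an exchangeable list of $i+1$ prompts and a fixed round, this gives
\begin{equation}\label{eq:loo}
\Pr[\text{the last prompt is not covered by the first }i]\le d/(i+1).
\end{equation}

\emph{Step 1: calibration.} Condition on the anchors and the earlier stages. The round in which a given position is examined is then fixed. The core and the anchor in that position form an exchangeable list, so the anchor stays uncalibrated with probability at most $1/2$. After $j$ stages, at most $m2^{-j}$ anchors remain in expectation. Calibration therefore takes at most $2m$ rounds in expectation and fails with probability at most $1/T$. The initial rounds and the failure event cost $O(\sqrt T)$ in expectation.

\emph{Step 2: covered rounds.} Call a round $t>2m$ \emph{covered} if the $m$ anchors cover $x_t$. In that case, let $i_t$ be the least power of two such that the $i_t$ most recently swept anchors cover it. The sweeping order is deterministic, so \eqref{eq:loo} gives $\Pr[i_t=i]\le2d/i$.

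The stored features of the $i$ most recent anchors are at most $\lceil i/q\rceil-1\le3i/Q$ rounds old. Let $P_{t,i}$ be the drift over the last $\lceil i/q\rceil-1$ steps. Then $\sum_tP_{t,i}\le3iP/Q$. If $i_t=i$, some admissible combination has true residual zero. By (P1), its residual with respect to the stored features is at most $d(P_{t,i}+1/T)$. The combination found by the algorithm does at least as well on the stored features, so its true residual is at most $2d(P_{t,i}+1/T)$. Summing over the covered rounds after calibration,
\begin{equation}\label{eq:residual}
\E\sum_{t\text{ covered}}e_t\le2d+\sum_{i\in\{1,2,4,\dots,m\}}\frac{2d}i\cdot2d\cdot\frac{3iP}Q\le2d+\frac{12d^2\ell P}{Q}.
\end{equation}

\emph{Step 3: uncovered rounds.} We use the compression argument of \citet{littlestone1986}. Suppose that the anchors leave $\rho$-mass more than $u$ uncovered in round $t$. Then some $d$ anchors leave more than $u$ uncovered and yet cover the other $m-d$ anchors. This has probability at most $m^de^{-u(m-d)}\le T^{-2}$. If it happens in no round, then given the anchors, the number of uncovered rounds is a sum of independent indicators with mean at most $uT$. By Lemma~\ref{lem:standard}(ii), the number of uncovered rounds is at most $n_0$ with probability at least $1-2/T$.

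\emph{Step 4: the main copy.} On this event, consider one value of the tolerance. Its first $n_0$ rounds go to the fallback, and at most $n_0$ of its rounds are uncovered. So it has no more main rounds than covered rounds. Since $\epsilon_t\le\min\{2,\,2e_t+2T^{-1/2}\}$,
\[
\E\sum_{t\text{ main}}\epsilon_t\le\E\sum_{t\text{ covered}}\epsilon_t+4\le2\,\E\sum_{t\text{ covered}}e_t+2\sqrt T+4 .
\]
The tolerances are valid by \eqref{eq:relation} and (P2), and $\|\psi_t(a)\|_1\le d^2$. By Lemma~\ref{lem:base} and \eqref{eq:residual}, the main copy has expected regret at most $(dA\ell)^{O(1)}(\sqrt T+P/Q)$.

\emph{Step 5: the fallback.} Suppose that the drift between the first and last rounds of phase $k$ is at most $\Delta_k/(4d)$. Let $v_1,v_2,\dots$ be the features of the dictionary entries at their insertion times. Each $v_i$ is then farther than $\Delta_k/2$ from $2d\cdot\hull(\{v_1,\dots,v_{i-1}\})$. By Lemma~\ref{lem:spanner}(ii), there are at most $d\log_2(4d/\Delta_k)\le D_0$ entries. Every completed phase thus contains more than $\Delta_k/(4d)$ of drift.

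If $I\ge1$ phases are used, it follows that $\sum_{k<I}\sqrt{k/n}\le4dP$, and so $(I-1)^{3/2}\le6dP\sqrt n$. Also $I\le n$. Let $n_k$ be the number of rounds in phase $k$. By Lemma~\ref{lem:base}, the conditional expected regret of the fallback is at most $(dA\ell)^{O(1)}$ times
\[
\sum_{k=1}^I\Big(n_k\Delta_k+\frac1{\Delta_k}\Big)\le3\sqrt{nI}\le3\sqrt n+3\min\{n,\ n^{2/3}(6dP)^{1/3}\}.
\]
The function $F(n)=\min\{n,n^{2/3}P^{1/3}\}$ is increasing and concave, with $F(0)=0$. Since $n\le(dA\ell)^{O(1)}(\sqrt T+T/S)$, we have $F(n)\le(dA\ell)^{O(1)}(\sqrt T+F(T/S))$. Adding Steps 1, 4 and 5 proves the theorem.
\end{proof}

For Remark~\ref{rem:amortized}, omit the sweep. In each round, replay the anchors in a fixed order until they cover $x_t$, and use $\lambda=0$ if they never do. By \eqref{eq:loo}, this takes at most $\sum_{i=0}^{m-1}d/(i+1)\le d(1+\ln m)$ replays in expectation. Calibration and the dictionary use $O(d\log T+A)$ more. Now $e_t=0$ on every covered round, and the other steps are unchanged.

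\section{Proof of Theorem~\ref{thm:grad}}

\begin{proof}
We analyze the process without a storage limit and show that it rarely reaches the limit. Steps 1--5 concern one ladder. Every body contains $\Delta\B$ and lies in $B_0\B$, where $B_0=2\gamma^{\bar J}(1+\Delta)$. The bodies are computed from fresh replays, so rounding does not affect them. Each $K_t^j$ depends only on prompts that arrived before round $t$ in rounds owned by levels $1,\dots,j$.

\emph{Step 1: translation errors depend only on the level.} We claim that, before rounding, the level-$j$ translation $\psi$ of any $v\in K_t^j$ satisfies
\begin{equation}\label{eq:translate}
\|\psi\|_2\le\Lambda^j,\qquad|\psi^\top\theta_1-v^\top\theta_t|\le\Lambda^j\Delta .
\end{equation}
This is clear for $j=0$. For $t\le J\tau+1$, the raw features satisfy
\[
|\phi_t(x,a)^\top\theta_1-r(x,a)|=|(\phi_t(x,a)-\phi_1(x,a))^\top\theta_1|\le J\tau\nu\le\Delta .
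\]
By this bound and induction, each virtual feature given to an anchor of level $j$ has norm at most $\Lambda^{j-1}$ and satisfies $|\psi^\top\theta_1-r(x,a)|\le\Lambda^{j-1}\Delta$. In every later round, $r(x,a)=\phi_t(x,a)^\top\theta_t$. Taking a signed convex combination and multiplying by $\Lambda$ proves \eqref{eq:translate}. With (P2), all tolerances are therefore valid for $\vartheta=\theta_1$, and we may take $G=2\sqrt d\,\gamma^{\bar J}$.

\emph{Step 2: the bodies shrink slowly.} We claim that
\begin{equation}\label{eq:slow}
K_t^j\subseteq(1+\eta/\tau)K_{t+1}^j\qquad\text{for }t>j\tau .
\end{equation}
Again this is clear for $j=0$. An anchor $x\in Y_t^j$ either remains an anchor or satisfies $\phi_{t+1}(x)\subseteq K_{t+1}^{j-1}$. In both cases $\phi_{t+1}(x)\subseteq M_{t+1}^j$. Since $\nu/\Delta=\eta/\tau$,
\[
\phi_t(x)\subseteq M^j_{t+1}+\nu\B\subseteq(1+\eta/\tau)M^j_{t+1}.
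\]
By induction, the last set also contains $K_t^{j-1}$. It therefore contains $M_t^j$, which proves \eqref{eq:slow}.

Consequently, if $x\notin V_s^j$ and $s\le t\le s+\tau$, then
\begin{equation}\label{eq:safe}
\phi_t(x)\subseteq e^{-3\eta}K_s^j+\eta\Delta\B\subseteq(e^{-2\eta}+\eta)K_t^j\subseteq K_t^j .
\end{equation}
A prompt rejected by the Watch rule could thus never have been promoted.

\emph{Step 3: the anchors sample the outside prompts evenly.} Fix $j\ge1$ and $t>j\tau$. Condition on the prompts of all rounds owned by lower levels. This fixes all bodies of level $j-1$, while the prompts in the rounds of level $j$ remain i.i.d.\ from $\rho$.

For $x\in O_t^{j-1}$, let $t(x)$ be the earliest round after $j\tau$ such that $x\in O_{t'}^{j-1}$ for all $t'\in[t(x),t]$. By the three rules and \eqref{eq:safe}, the prompt of a round $s$ owned by level $j$ is an anchor in round $t$ exactly when
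\[
x_s\in O_t^{j-1}\qquad\text{and}\qquad t(x_s)-\tau\le s\le t(x_s)-1 .
\]
This event depends only on $x_s$. For each $x$, the window contains exactly $2^{kj-1}$ rounds of level $j$. Hence, for any fixed $E\subseteq O_t^{j-1}$,
\begin{equation}\label{eq:sample}
\text{the number of anchors in $E$ is a sum of independent indicators with mean $2^{kj-1}\rho(E)$.}
\end{equation}

\emph{Step 4: little mass lies near or beyond the boundary.} We approximate each body by a few slabs, in the manner of coresets for directional width \citep{agarwal2004}. Let $\mathcal G$ be the set of points of $\Delta^{-1}\B$ whose coordinates are multiples of $\eta/(B_0\sqrt d)$. Then $|\mathcal G|\le T^{O(d)}$. Fix $u_0=O(d\log T)$ such that $u_0\ge\ln(|\mathcal G|T^5)$ for every ladder. For $y\in\mathcal G$, put
\[
E_y=\{x\in O_t^{j-1}:\max\nolimits_a|y^\top\phi_t(x,a)|>1\}.
\]
By \eqref{eq:sample} and Lemma~\ref{lem:standard}(ii), with probability at least $1-T^{-5}$, every $E_y$ of mass more than $2u_02^{-kj}$ contains an anchor. Assume this event.

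Write $M=M_t^j$, let $\|\cdot\|_M$ be the norm with unit ball $M$, and let $M^\circ\subseteq\Delta^{-1}\B$ be the dual unit ball. For $y\in\mathcal G\cap M^\circ$, the set $E_y$ contains no anchor, so $\rho(E_y)\le2u_02^{-kj}$.

Take an $\eta$-net of $M^\circ$ in the dual norm, of size at most $(3/\eta)^d$. Multiply its points by $1-\eta$ and round them to the grid. The dual norm is at most $B_0\|\cdot\|_2$, so rounding moves each point by at most $\eta$. The result is a $3\eta$-net $\mathcal N\subseteq\mathcal G\cap M^\circ$. For every $v$,
\[
\|v\|_M\le\frac1{1-3\eta}\max_{y\in\mathcal N}|y^\top v|\le e^{4\eta}\max_{y\in\mathcal N}|y^\top v| .
\]
Under choice (b), replace $\mathcal N$ by the at most $d$ points given by Lemma~\ref{lem:spanner}(i). This costs a factor $d=\gamma$. Let $N=(3/\eta)^d$ under (a) and $N=d$ under (b).

A prompt in $V_t^j$ has a feature with $\|\cdot\|_M>e^{-3\eta}\Lambda=\gamma e^{4\eta}$. It thus lies in $O_t^{j-1}$, and in $E_y$ for some $y\in\mathcal N$. With $U=2Nu_0$, we conclude that
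\begin{equation}\label{eq:mass}
\rho(V_t^j)\le U2^{-kj}.
\end{equation}
The same bound holds trivially for $j=0$.

\emph{Step 5: storage.} Condition on the lower levels, and suppose that \eqref{eq:mass} holds at level $j-1$ in all rounds. In any round, the number of anchors of level $j$ and the number of prompts it watches are each a sum of independent indicators. Both means are at most $2^{kj-1}\cdot U2^{-k(j-1)}\le2^kU$. By Lemma~\ref{lem:standard}(ii), each number exceeds $6\cdot2^kU$ with probability at most $T^{-5}$.

Take a union bound over rounds, levels and ladders. With probability at least $1-1/T$, inequality \eqref{eq:mass} holds throughout and the learner always holds $O(\bar J^22^kU)$ prompts. Each prompt carries $O(dA)$ numbers. We set the storage and replay budgets accordingly, so overflow adds at most $2$ to the expected regret.

\emph{Step 6: regret.} A ladder of height $J\ge1$ is used only if the ladder of height $J-1$ makes no offer. The prompt $x_t$ is independent of the bodies of round $t$. By \eqref{eq:mass}, this event has probability at most $U2^{-k(J-1)}+1/T\le2U2^{-k(J-1)}$. Therefore
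\[
\E\epsilon_t\le\frac{6\gamma^{\bar J}\nu}{\eta}\Big(1+\sum_{J=1}^{\bar J}2^{kJ}\cdot2U2^{-k(J-1)}\Big)\le C\bar J^2\gamma^{\bar J}2^kU\nu .
\]
Now apply Lemma~\ref{lem:base} and use $T\nu\le\sqrt T+P$. The storage, the number of replays and the ratio $\E\Reg_T/(\sqrt T+P)$ are all bounded by a fixed polynomial in $d$, $A$, $\log T$, $U$, $2^k$ and $\gamma^{\bar J}$.

Under (a), $2^k=2$, $\gamma=1$ and $U=(\log T)^{O(d)}$. Under (b), $U=O(d^2\log T)$, $\gamma^{\bar J}\le d2^k$ and $2^k=e^{O(\sqrt{\log T\log(2d)})}$. The better of the two choices gives $\Gamma_2$.
\end{proof}

\section{Supporting Lemmas}

\begin{lemma}[Barycentric spanners; cf.\ \citealp{awerbuch2008}]\label{lem:spanner}
(i) Every finite subset of $\R^d$ has at most $d$ members of which all members are linear combinations with coefficients in $[-1,1]$.

(ii) Let $0<\Delta\le1$ and $v_1,\dots,v_n\in\B$. If each $v_i$ is farther than $\Delta/2$ from $2d\cdot\hull(\{v_1,\dots,v_{i-1}\})$, then $n\le d\log_2(4d/\Delta)$.
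\end{lemma}
\begin{proof}
For (i), choose members that form a basis of the span of maximum volume, and apply Cramer's rule. For (ii), start from the standard basis scaled by $\Delta/(4d)$, and expand each $v_i$ in the current basis. If all coefficients were in $[-2,2]$, the surviving initial vectors would contribute norm at most $\Delta/2$, contrary to the hypothesis. Some exchange of a basis vector for $v_i$ therefore doubles the absolute determinant. It starts at $(\Delta/(4d))^d$ and never exceeds $1$.
\end{proof}

\begin{lemma}[Standard facts]\label{lem:standard}
(i) For all real $u,v$, $\mathrm{KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(v))\big)\le(u-v)^2/8$.

(ii) If $X$ is a sum of independent indicators, then $\Pr[X=0]\le e^{-\E X}$, and $\Pr[X\ge n]\le2^{-n}$ for every $n\ge6\,\E X$.
\end{lemma}

\end{document}
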